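\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\ve}{{\bf e}}
\newcommand{\vv}{{\bf v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sos}{\operatorname{SOS-rank}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}

\begin{document}

\title{A Short Proof of The Zarankiewicz Bound for\\ The Sum of Squares Rank of Biquadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $BSR(m,n)$ be the largest sos rank attained by an $m\times n$ sum of squares (SOS) biquadratic form. Cui, Qi and Xu proved that the form $\sum_{(i,j)\in E}x_i^2y_j^2$ of a bipartite graph without $4$-cycles has sos rank $|E|$, so that $BSR(m,n)$ is at least the Zarankiewicz number $z(m,n)$. We deduce their theorem in a few lines from the fact that a skew-symmetric matrix cannot have rank one. The proof needs no expansion into quartic monomials and no case distinction. The same lines give the known sharp bound $BSR(m,3)\ge 2m$, and one more step gives a lower bound for every bipartite graph.

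\medskip
\textbf{Keywords.} Biquadratic forms, sos rank, Hurwitz equations, skew-symmetric matrices, the Zarankiewicz number.

\medskip
\textbf{AMS subject classifications.} 11E25, 14P10, 05C35, 15A03.
\end{abstract}

\section{Introduction}

Fix $m,n\ge 2$, and write $[m]=\{1,\dots,m\}$, $\vx=(x_1,\dots,x_m)^\top$ and $\vy=(y_1,\dots,y_n)^\top$. A real polynomial $P(\vx,\vy)$ that is homogeneous of degree two in each of $\vx$ and $\vy$ is an $m\times n$ biquadratic form. It is SOS if
\begin{equation}\label{e:sos}
P=f_1^2+\dots+f_r^2
\end{equation}
for some real bilinear forms $f_1,\dots,f_r$. Its sos rank, written $\sos(P)$, is then the least possible $r$. The following notation comes from \cite{QCX26a}.

\begin{Def}
$BSR(m,n)$ is the largest value of $\sos(P)$ as $P$ ranges over the $m\times n$ SOS biquadratic forms.
\end{Def}

\begin{itemize}
\item For two columns, $BSR(m,2)=m+1$. See \cite{BPSV19}.
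\item For three columns and $m\ge3$, $BSR(m,3)=2m$. See \cite{BSSV22} for $m=3$ and \cite{BDZ26} for $m\ge4$.
\end{itemize}

Cui, Qi and Xu \cite[Theorem 5.1]{CQX26} determined the sos rank of the form attached to a bipartite graph without $4$-cycles, and obtained $BSR(m,n)\ge z(m,n)$. This paper gives a simpler proof of their theorem. We attach a matrix to each vertex on one side of the graph. The absence of $4$-cycles bounds the ranks of certain skew-symmetric products of these matrices by one, so the products vanish.

Sections 2--4 contain the background, the earlier arguments and the graph notation. The proof is in Section 5. It uses none of the cited results.

\section{The Coefficient Matrices of An SOS Decomposition}

Any list of $r$ bilinear forms can be written as
\[
(f_1,\dots,f_r)^\top=x_1A_1\vy+\dots+x_mA_m\vy,\qquad A_i\in\R^{r\times n}.
\]
Turning an identity \eqref{e:sos} into equations for the $A_i$ is the method of Hurwitz \cite{Hu98}, who applied it to the product $\|\vx\|^2\|\vy\|^2$; see also \cite{Sh17}. The products $A_i^\top A_k$ are the blocks of the Gram matrix of the decomposition, in the sense of \cite{CLR95}.

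We use two textbook facts about real matrices.
\begin{itemize}
\item[(F1)] \emph{$A$ and $A^\top A$ have the same row space.} Indeed, they have the same kernel, since $\vy^\top A^\top A\vy=\|A\vy\|^2$.
\item[(F2)] \emph{A skew-symmetric matrix of rank at most one is zero.} Indeed, a nonzero entry $s$ lies in a principal submatrix $\left(\begin{smallmatrix}0&s\\-s&0\end{smallmatrix}\right)$, which has rank two.
\end{itemize}

\section{Existing Proofs of The Lower Bound}

The proof in \cite{CQX26} collects the coefficients of $x_iy_j$ in $f_1,\dots,f_r$ into a vector $\vv_{ij}\in\R^r$. It first shows that non-edges give zero vectors and edges give unit vectors. It then computes the coefficient of $x_ix_ky_jy_l$ to obtain
\begin{equation}\label{e:old}
\vv_{ij}\cdot\vv_{kl}+\vv_{il}\cdot\vv_{kj}=0.
\end{equation}
Finally, it proves orthogonality for each pair of edges, according as they are disjoint, meet in the first part, or meet in the second part. The same three cases occur in the extension to augmented graphs in \cite[Theorem 2.3]{QCX26b}. Ouyang, Qi and Yu \cite[Lemma 3.1]{OQY26} record such relations as an entrywise skew-symmetry of the difference of two Gram matrices.

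Another route is through a principle used by Scheiderer \cite[Section 3]{Sc17} and by Blekherman, Sinn, Smith and Velasco \cite{BSSV22}. The real zeros of $P$ confine the $f_t$ to a subspace. If a basis of that subspace satisfies no quadratic relation, then the positive semidefinite Gram matrix of $P$ is unique. To apply this to a graph, one discards the non-edges and then examines the ways in which a quartic monomial can factor into two edge monomials.

\section{The Zarankiewicz Number}

Let $G=([m],[n],E)$ be a bipartite graph, and let $N(i)\subseteq[n]$ be the set of neighbours of $i\in[m]$. A $4$-cycle consists of two vertices of $[m]$ and two of their common neighbours. Thus $G$ has no $4$-cycle exactly when $|N(i)\cap N(k)|\le1$ for all $i\ne k$.

\begin{Def}
The Zarankiewicz number $z(m,n)$ \cite{Za51} is the largest value of $|E|$ among the graphs $G=([m],[n],E)$ without $4$-cycles.
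\end{Def}

Let $D_i$ be the $n\times n$ diagonal matrix with ones in the positions $j\in N(i)$ and zeros elsewhere. The simple biquadratic form of $G$ is
\[
P_G(\vx,\vy)=\sum_{(i,j)\in E}x_i^2y_j^2=\sum_{i=1}^m x_i^2\,\vy^\top D_i\vy .
\]

\section{Skew-Symmetric Matrices and The Lower Bounds of $BSR(m,n)$}

\begin{Thm}[Cui, Qi and Xu]\label{t:main}
For every bipartite graph $G=([m],[n],E)$ without $4$-cycles, $\sos(P_G)=|E|$. Hence $BSR(m,n)\ge z(m,n)$.
\end{Thm}

\begin{proof}
By definition, $P_G$ is a sum of $|E|$ squares. Suppose that it is a sum of $r$ squares, so that $\|\sum_i x_iA_i\vy\|^2=\sum_i x_i^2\,\vy^\top D_i\vy$ with $A_i\in\R^{r\times n}$. The coefficients of $x_i^2$ and $x_ix_k$ are quadratic forms in $\vy$, and equating their symmetric matrices gives
\begin{equation}\label{e:hurwitz}
A_i^\top A_i=D_i,\qquad A_i^\top A_k=-A_k^\top A_i\quad(i\ne k).
\end{equation}
By the first equation and (F1), the row space of $A_i$ is $V_i=\operatorname{span}\{\ve_j:j\in N(i)\}$. By the second, $A_i^\top A_k$ is skew-symmetric, and its rows lie both in $V_k$ (left side) and in $V_i$ (right side). As $G$ has no $4$-cycle, $\dim(V_i\cap V_k)\le1$, so $A_i^\top A_k=0$ by (F2). The column spaces of the $A_i$ are therefore mutually orthogonal in $\R^r$, and
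\[
r\ \ge\ \sum_i\rank A_i\ =\ \sum_i|N(i)|\ =\ |E|.\qedhere
\]
\end{proof}

The original proof is also elementary, and \eqref{e:hurwitz}, read entry by entry, contains its relations \eqref{e:old}. The saving comes from never reading the entries. One rank count replaces the separate treatment of non-edges, the four-index coefficient computation and the three cases for a pair of edges.

Only the dimensions of the spaces $V_i$ and $V_i\cap V_k$ entered the proof. It therefore applies when the $D_i$ are not diagonal, and it still gives a bound when the intersections are larger.

\begin{Thm}\label{t:general}
Let $Q_1,\dots,Q_m$ be real symmetric positive semidefinite $n\times n$ matrices with row spaces $V_1,\dots,V_m$. Put $d_{ik}=\dim(V_i\cap V_k)$ and $P=\sum_i x_i^2\,\vy^\top Q_i\vy$. Then
\[
\sum_i\rank Q_i-2\sum_{i<k}\lfloor d_{ik}/2\rfloor\ \le\ \sos(P)\ \le\ \sum_i\rank Q_i .
\]
\end{Thm}

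\begin{proof}
The upper bound holds because $\vy^\top Q_i\vy$ is a sum of $\rank Q_i$ squares of linear forms.

A decomposition of $P$ into $r$ squares gives \eqref{e:hurwitz} with $Q_i$ in place of $D_i$. As before, for $i\ne k$ the matrix $A_i^\top A_k$ is skew-symmetric with rows in $V_i\cap V_k$. Skew-symmetric matrices have even rank, so its rank is at most $2\lfloor d_{ik}/2\rfloor$. The block matrix $(A_i^\top A_k)_{i,k}=(A_1\ \cdots\ A_m)^\top(A_1\ \cdots\ A_m)$ has rank at most $r$. Replacing its blocks with $i<k$ by zero thus gives a matrix of rank at most $r+2\sum_{i<k}\lfloor d_{ik}/2\rfloor$. That matrix is block triangular with diagonal blocks $Q_i$, so its rank is at least $\sum_i\rank Q_i$.
\end{proof}

\noindent\textbf{Examples and remarks.}
\begin{itemize}
\item For $n=3$, take
\[
P=\sum_{i=1}^m x_i^2\bigl((y_1+i\,y_2)^2+y_3^2\bigr).
\]
The spaces $V_i=\operatorname{span}\{\ve_1+i\,\ve_2,\ve_3\}$ are distinct planes in $\R^3$, so any two meet in a line. The argument for Theorem \ref{t:main} already gives $\sos(P)=2m$. This recovers the sharp bound $BSR(m,3)\ge2m$, which Blekherman, Dunbar and Zhou \cite{BDZ26} proved by quadratic persistence.

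\item It was conjectured in \cite{CQX26} that $BSR(m,n)=z(m,n)$. Xu, Cui and Qi \cite{XCQ26} disproved this by showing that $BSR(4,3)\ge8$, whereas $z(4,3)=7$. The form above with $m=4$ is another counterexample.

\item For an arbitrary bipartite graph, Theorem \ref{t:general} reads
\[
\sos(P_G)\ \ge\ |E|-2\sum_{i<k}\bigl\lfloor |N(i)\cap N(k)|/2\bigr\rfloor .
\]
Since $\lfloor d/2\rfloor\le\binom d2$, a graph with exactly $q$ cycles of length four has $\sos(P_G)\ge|E|-2q$. Equality holds if these cycles are pairwise edge-disjoint, because the two-square identity
\[
(x_i^2+x_k^2)(y_j^2+y_l^2)=(x_iy_j+x_ky_l)^2+(x_iy_l-x_ky_j)^2
\]
saves two squares on each of them.
\end{itemize}

\end{document}
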